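\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\DR}{\operatorname{DR}}

\title{Tracking the Best Expert Privately with One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Asi, Raman and Saha on private prediction with expert advice. For $N$ experts, $T$ rounds, and stochastic losses whose distribution shifts $S$ times, there is an $\eps$-differentially private algorithm with expected dynamic regret $O\big(\sqrt{ST\log(NT)}+S\log(NT)/\eps\big)$. Like theirs, our algorithm is efficient and does not need to know $S$. It monitors a single number, a penalized regret, whose exponential moment on stationary data is bounded by a telescoping product. The only result we import is Hoeffding's inequality. The same product removes a factor of $\log T$ that arises in the original argument but is absent from the stated bound.
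\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner follows one of $N$ experts in each of $T$ rounds. After committing to $J_t\in[N]$, it sees a loss vector $\ell_t\in[0,1]^N$ and pays $\ell_t(J_t)$. When the environment changes, no single expert need be good throughout, so the learner is compared with a sequence of experts~\cite{HW98}. Writing $\mathcal C(T,K)$ for the sequences in $[N]^T$ that switch at most $K$ times, the \emph{dynamic regret} is
\[
\DR_T(K)=\sum_{t=1}^T\ell_t(J_t)-\min_{j_{1:T}\in\mathcal C(T,K)}\sum_{t=1}^T\ell_t(j_t).
\]
If each loss vector comes from one person's data, we also want the plays $J_{1:T}$ to be differentially private.

Asi, Raman and Saha~\cite{ARS25} introduced this private problem. Their main theorem (Theorem~3.6; we use the numbering of the arXiv version) concerns independent losses whose distribution shifts at most $S$ times. It provides an $\eps$-differentially private algorithm with
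\begin{equation}\label{eq:goal}
\E[\DR_T(S)]=O\left(\sqrt{ST\log(NT)}+\frac{S\log(NT)}{\eps}\right).
\end{equation}
They first show that a lazy learner, which updates only at powers of two, has small regret on every window of a stationary sequence. They then test all windows with the sparse vector technique and restart the learner when a test fails.

We keep their plan of restarting a lazy learner. We change the test and the sources of randomness so that the guarantee for all windows is no longer needed, and what remains can be computed directly.

\subsection{Our Contributions}

We prove~\eqref{eq:goal} in Theorem~\ref{thm:main}, for every $\eps>0$ and under the privacy definition of~\cite{ARS25}. The proof is for a variant of their algorithm with the same inputs and the same order of running time. We make no claim about their original algorithm. Table~\ref{tab:compare} compares the two arguments.

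\paragraph{One statistic.} We monitor the regret $R$ since the last restart against all sequences of experts at once, charging each sequence a penalty for each of its constant pieces. This is the quantity that the theorem asks us to bound. The learner enters it only through its total loss, so we never analyze the learner on subwindows.

\paragraph{One exponential moment.} When the lazy learner samples from exponential weights with rate of order $\eta\asymp\eps$, each of its blocks contributes a ratio of partition functions to $\E[e^{\eta R}]$. On stationary data these ratios telescope to at most $N$. The probability of restarting at a given round is at most a small multiple of $e^{\eta R}$, so this moment bounds the chance of a needless restart. Privacy is read off the same explicit probabilities.

\paragraph{The stated logarithms.} Lemma~3.3 of~\cite{ARS25} has the privacy term $\log(NT/\beta)\log(T)/\eps$, where $\beta$ is a failure probability. The factor $\log T$ is still present at the end of the proof of their Theorem~3.1, but not in its statement, which is what they use afterwards. Carrying it through would give $S\log(NT)\log(T)/\eps$ in~\eqref{eq:goal}. The telescoping product pays for all $\log T$ blocks together and gives~\eqref{eq:goal} as stated.

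\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\vspace{5pt}
\begin{tabular}{|l|p{6.2cm}|p{4.2cm}|}
\hline
 & \textbf{Asi, Raman and Saha} & \textbf{This paper}\\
\hline
\textbf{Monitored} & regret on every window & one penalized regret\\
\hline
\textbf{Stationary case} & high-probability bound on all windows & $\E[e^{\eta R}]\le N$\\
\hline
\textbf{Imported} & Hoeffding, Azuma, Laplace tails, report-noisy-max, sparse vector, composition & Hoeffding\\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}

\noindent\textbf{Private Prediction with Stochastic Losses.} Choosing an expert privately on blocks of doubling length goes back to Hu, Huang and Mehta~\cite{HHM21} and Asi, Feldman, Koren and Talwar~\cite{AFKT23}, whose privacy term is $\log(N)\log(T)/\eps$. Wu and Wang~\cite{WW25} studied the version that uses the exponential mechanism~\cite{MT07}, which is our Algorithm~\ref{alg:lazy}, and obtained $O(\log(N)/\eps)$ for a deterministic loss vector. Cesari and Colomboni~\cite{CC26} obtained this privacy term for i.i.d.\ losses, using random prefixes of the blocks and a telescoping softmax potential. The idea of charging all blocks to one partition function is present in both of these papers, which bound expected static regret. Lemma~\ref{lem:moment} is an exponential-moment form of that idea.

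\vspace{5pt}
\noindent\textbf{Private Stopping Rules.} Our restart rule is a known form of the sparse vector technique~\cite{DR14}. It has the law of \textsf{AboveThreshold} with Gumbel noise, and the closed form~\eqref{eq:law} and its privacy appear in Durfee~\cite[Lemmas~3.2 and~3.3]{Dur23}. We derive the few facts we need about it.

\vspace{5pt}
\noindent\textbf{Private Prediction with Oblivious Losses.} Asi, Feldman, Kale, Koren, Singhal and Talwar~\cite{AFKKST26} recently achieved static regret $\sqrt T+1/\eps$, up to powers of $\log(NT)$, against oblivious adversaries. The reduction from dynamic to static regret in~\cite[Theorem~4.1]{ARS25} uses up to $(NT)^{2S}$ experts. It therefore turns the extra powers of $\log N$ into powers of $S$, and does not recover~\eqref{eq:goal}.

\vspace{5pt}
\noindent\textbf{Non-private Tracking.} Tracking under shifting distributions was studied by Wei, Hong and Lu~\cite{WHL16}. Our penalty, a sum of square roots of segment lengths, has the shape of the switching regret bound of Pasteris et al.~\cite{PHMH24}. Optimizing such an objective over partitions by dynamic programming is standard in change-point detection~\cite{Jac05}.

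\section{Preliminaries}

We assume $N\ge2$, and logarithms are natural. An interval is a set $[a,b]=\{a,\dots,b\}$ of rounds, and is empty if $b<a$. For an interval $I$ we write $\ell_I(j)=\sum_{t\in I}\ell_t(j)$. Given a privacy parameter $\eps>0$ and a failure parameter $\beta\in(0,1]$, we set
\[
\eta=\eps/14,\qquad \lambda=\log(NT^2/\beta)\ge\log2 .
\]

\subsection{Shifting Stochastic Adversaries}

A \emph{shifting stochastic adversary with $S$ shifts} fixes distributions $P_1,\dots,P_T$ on $[0,1]^N$, with $P_t\ne P_{t+1}$ for at most $S$ values of $t$, and draws $\ell_t\sim P_t$ independently. An interval is \emph{stationary} if $P_t$ is constant on it. We call the loss sequence \emph{typical} if
\begin{equation}\label{eq:typical}
\big|\ell_I(j)-\E[\ell_I(j)]\big|\le\sqrt{\lambda|I|}\qquad\text{for every interval $I\subseteq[T]$ and every $j\in[N]$.}
\end{equation}
Hoeffding's inequality~\cite{Hoe63} says that a sum of $n$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2x^2/n}$. By a union bound, \eqref{eq:typical} fails with probability at most $2NT^2e^{-2\lambda}\le\beta$.

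\subsection{Differential Privacy}

As in~\cite{ARS25}, privacy must hold for all data, even if the losses react to the learner. An adaptive adversary is a sequence of functions $f_t$ that turns data $z_{1:T}$ into losses $\ell_t=f_t(\cdot,J_{1:t-1},z_t)\in[0,1]^N$.

\begin{definition}[Adaptive Differential Privacy]
An algorithm is $\eps$-differentially private if
\[
\P_z[J_{1:T}\in E]\le e^{\eps}\,\P_{z'}[J_{1:T}\in E]
\]
for every adaptive adversary, every $E\subseteq[N]^T$, and all data $z_{1:T},z'_{1:T}$ that differ in one entry.
\end{definition}

\section{Restart-based Algorithm for Stochastic Adversaries}

We first define the statistic. The \emph{penalized best loss} on an interval $I$ is
\[
\Phi(I)=\min_{I=I_1\sqcup\dots\sqcup I_p}\ \sum_{i=1}^p\Big(\min_{j\in[N]}\ell_{I_i}(j)+25\sqrt{\lambda|I_i|}\Big),
\]
where the minimum is over partitions of $I$ into any number of intervals, and $\Phi(\emptyset)=0$. The \emph{penalized regret} on $[a,t]$ is
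\[
R_{a,t}=\sum_{s=a}^t\ell_s(J_s)-\Phi([a,t]).
\]
Section~\ref{sec:stationary} shows that the lazy learner keeps $R_{a,t}$ small on stationary intervals. Section~\ref{sec:shifting} restarts the learner when $R_{a,t}$ grows.

\subsection{Exponential Moment for a Stationary Environment}\label{sec:stationary}

Algorithm~\ref{alg:lazy} plays one expert on each of a sequence of blocks of lengths $1,2,4,\dots$. The first expert is uniform, and each later one is drawn using the losses of the preceding block.

\begin{algorithm}[ht]
\caption{Lazy Exponential Weights}
\label{alg:lazy}
\begin{algorithmic}[1]
\REQUIRE Starting round $a$, rate $\eta$
\FOR{$t=a$ to $T$}
\IF{$m=t-a+1$ belongs to $\{1,2,4,\dots\}$}
\STATE Let $W_m=[t-\lfloor m/2\rfloor,\,t-1]$ and draw $J_t$ with $\P[J_t=j]\propto\exp(-4\eta\,\ell_{W_m}(j))$
\ELSE
\STATE Keep $J_t=J_{t-1}$
\ENDIF
\STATE Play $J_t$ and observe $\ell_t$
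\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:moment}
Fix a typical loss sequence and a nonempty stationary interval $[a,t]$. Then Algorithm~\ref{alg:lazy}, started at round $a$, satisfies $\E[e^{\eta R_{a,t}}]\le N$, where the expectation is over its draws.
\end{lemma}

\begin{proof}
Let $n=t-a+1$ and let $\mu\in[0,1]^N$ be the mean loss vector on $[a,t]$. Subtracting one constant from all losses affects neither the draws, nor $R_{a,t}$, nor~\eqref{eq:typical}. So we may assume $\min_j\mu(j)=0$. Then $Z(m)=\sum_je^{-\eta m\mu(j)}$ lies in $[1,N]$ for all $m\ge0$. Also, by~\eqref{eq:typical}, each piece $I_i$ contributes at least $24\sqrt{\lambda|I_i|}$ to $\Phi$, and hence
\begin{equation}\label{eq:phi}
\Phi([a,t])\ge24\sqrt{\lambda n}.
\end{equation}

For each $m\in\{1,2,4,\dots\}$ with $m\le n$, let $X_m$ be the expert drawn using $W_m$, and let $B_m$ be the part of $[a,t]$ on which this draw is played. Since $|B_m|\le m$ and $\mu\ge0$, \eqref{eq:typical} gives, for every $j$,
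\[
\ell_{B_m}(j)\le m\mu(j)+\sqrt{\lambda m},\qquad
\big|4\ell_{W_m}(j)-2m\mu(j)\big|\le3\sqrt{\lambda m}.
\]
The second bound uses $|W_m|=m/2$ when $m\ge2$. When $m=1$ it holds because $W_1=\emptyset$ and $2\le3\sqrt\lambda$. Therefore
\[
\E\big[e^{\eta\ell_{B_m}(X_m)}\big]
=\frac{\sum_je^{\eta\ell_{B_m}(j)-4\eta\ell_{W_m}(j)}}{\sum_je^{-4\eta\ell_{W_m}(j)}}
\le e^{7\eta\sqrt{\lambda m}}\,\frac{Z(m)}{Z(2m)}.
\]
The losses are fixed, so the draws $X_m$ are independent and we may multiply these bounds. The ratios $Z(m)/Z(2m)$ telescope to at most $N$, and $7\sum_m\sqrt m\le7(2+\sqrt2)\sqrt n\le24\sqrt n$. Thus
\[
\E\Big[e^{\eta\sum_{s=a}^t\ell_s(J_s)}\Big]\le Ne^{24\eta\sqrt{\lambda n}},
\]
and~\eqref{eq:phi} finishes the proof.
\end{proof}

\subsection{Dynamic Regret for Shifting Stochastic Adversaries}\label{sec:shifting}

Algorithm~\ref{alg:main} tosses one coin at the end of each round to decide whether to restart. A \emph{phase} is the interval of rounds played by one instance of Algorithm~\ref{alg:lazy}.

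\begin{algorithm}[ht]
\caption{Lazy Exponential Weights with Random Restarts}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Privacy parameter $\eps$, failure parameter $\beta$
\STATE Set $a=1$ and start Algorithm~\ref{alg:lazy} at round $a$
\FOR{$t=1$ to $T$}
\STATE Play the expert $J_t$ of the current instance and observe $\ell_t$
\STATE Compute $w_{a,t}=\exp(\eta R_{a,t}-\lambda)$ and $V_{a,t}=1+\sum_{s=a}^tw_{a,s}$
\STATE With probability $w_{a,t}/V_{a,t}$, \emph{restart}: set $a=t+1$ and start a fresh instance at round $a$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A round takes $O(NT)$ arithmetic operations, since $\Phi([a,t])$ is obtained from the earlier values $\Phi([a,s-1])$ by minimizing over the last piece $[s,t]$.

The coin of round $t$ says ``continue'' with probability $V_{a,t-1}/V_{a,t}$, where $V_{a,a-1}=1$. Given the losses and the plays of the instance started at $a$, multiplying the coin probabilities gives
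\begin{equation}\label{eq:law}
\P[\text{no restart in }[a,t]]=\frac1{V_{a,t}},\qquad
\P[\text{its restart occurs in round }t]=\frac{w_{a,t}}{V_{a,t-1}V_{a,t}}.
\end{equation}
The first expression is at most $1/w_{a,t}$ and the second is at most $w_{a,t}$. We can now prove the main theorem.

\begin{theorem}[Dynamic Regret for Shifting Stochastic Adversaries]\label{thm:main}
Algorithm~\ref{alg:main} is $\eps$-differentially private. Against any shifting stochastic adversary with $S$ shifts, with probability at least $1-3\beta$, for all $K\ge0$,
\begin{equation}\label{eq:main}
\DR_T(K)\le25\sqrt{(S+K+1)T\lambda}+(S+1)\Big(\frac{28\lambda}{\eps}+1\Big).
\end{equation}
In particular, for $\beta=1/T$ and $1\le S\le T$,
\[
\E[\DR_T(S)]=O\left(\sqrt{ST\log(NT)}+\frac{S\log(NT)}{\eps}\right).
\]
\end{theorem}

\begin{proof}
\emph{Privacy.} Fix an adaptive adversary, two data sequences that differ only in round $s$, and a transcript listing all plays and all coin outcomes. Along this transcript the two loss sequences are determined, and they differ only in $\ell_s$. By the chain rule, the probability of the transcript is a product with one factor for each draw and one factor of a form in~\eqref{eq:law} for each phase.

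The windows $W_m$ used by the draws are disjoint, so $\ell_s$ enters at most one draw. It changes the numerator and the normalizer of that draw by a factor of at most $e^{4\eta}$ each. Among the phase factors, $\ell_s$ enters only that of its own phase. There it changes the learner's loss and $\Phi$ by at most $1$ each, and hence every $w_{a,t}$ and $V_{a,t}$ by a factor of at most $e^{2\eta}$. So either expression in~\eqref{eq:law} changes by a factor of at most $e^{6\eta}$. Altogether the probability of the transcript changes by a factor of at most $e^{14\eta}=e^\eps$. Summing over transcripts with $J_{1:T}\in E$ proves privacy.

\emph{Utility.} Fix a typical loss sequence and rounds $a\le t$, and condition on a phase starting at $a$. Its instance of Algorithm~\ref{alg:lazy} uses fresh randomness, so we may generate that instance's plays up to round $T$ first and toss the coins afterwards. Consider two bad events.
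\begin{itemize}
\item \emph{False alarm:} $[a,t]$ is stationary and the phase ends with a restart in round $t$. By~\eqref{eq:law} and Lemma~\ref{lem:moment}, this has probability at most $\E[w_{a,t}]\le Ne^{-\lambda}=\beta/T^2$.
\item \emph{Missed alarm:} $R_{a,t}>2\lambda/\eta$ and there is no restart in $[a,t]$. The first condition means $w_{a,t}>e^{\lambda}$, so by~\eqref{eq:law} this has probability at most $e^{-\lambda}\le\beta/T^2$.
\end{itemize}
There are at most $T^2$ pairs $(a,t)$. Hence, with probability at least $1-3\beta$, the losses are typical and no bad event occurs. Assume this from now on.

As there is no false alarm, every phase except possibly the last contains a shift. So there are at most $S+1$ phases. As there is no missed alarm, every phase $[a,b]$ has $R_{a,b-1}\le2\lambda/\eta$; this is trivial if $b=a$. Its last round costs at most $1$, so
\begin{equation}\label{eq:phase}
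\sum_{t=a}^b\ell_t(J_t)\le\Phi([a,b-1])+\frac{28\lambda}{\eps}+1.
\end{equation}
Take any $j_{1:T}\in\mathcal C(T,K)$ and cut the intervals $[a,b-1]$ at its switches. This produces at most $S+K+1$ disjoint intervals $I_i$, on each of which $j_t$ is constant. The definition of $\Phi$, nonnegativity of the losses, and Cauchy--Schwarz give
\[
\sum_{\text{phases }[a,b]}\Phi([a,b-1])
\le\sum_{t=1}^T\ell_t(j_t)+25\sum_i\sqrt{\lambda|I_i|}
\le\sum_{t=1}^T\ell_t(j_t)+25\sqrt{(S+K+1)T\lambda}.
\]
Summing~\eqref{eq:phase} over the phases now proves~\eqref{eq:main}.

Finally, take $K=S$ and $\beta=1/T$. Then $\lambda\le3\log(NT)$ and $S+1\le2\sqrt{ST}$. The regret never exceeds $T$, so the failure event adds at most $3$ to its expectation.
\end{proof}

\section{Discussion}

We have reproved the upper bound of~\cite{ARS25} for shifting stochastic adversaries. Their lower bounds and their regret bounds for other adversaries are separate results, which we have not revisited. The proof suggests two questions.

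\vspace{5pt}
\noindent\textbf{Oblivious Adversaries.} Stochasticity is used only to bound the number of phases. Can an efficient algorithm attain~\eqref{eq:goal} on arbitrary fixed loss sequences, perhaps using the methods of~\cite{AFKKST26}?

\vspace{5pt}
\noindent\textbf{Faster Updates.} Our computation of $\Phi$ scans the whole current phase in every round. It would be useful to have an equally short proof for a statistic that can be updated in $O(N\log T)$ time without knowing $S$.

\end{document}
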